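# Trading gradient evaluations against coupling evaluations in doubly stochastic primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a strongly convex-concave saddle point problem with a primal finite sum, a dual finite sum, two proximable terms and a linear coupling. We give an accelerated loopless splitting algorithm that assigns a separate budget to each component gradient and to the coupling operator. The attainable budgets are described by one explicit inequality, with no hidden constant. We then show that the resulting trade-off is necessary. When the coupling is the rarely used oracle and each sum has $n$ components of equal smoothness, no loopless span method improves on it by more than a factor $1+O(1/n)$. In particular, such methods cannot attain the best gradient count and the best coupling count together.

**Keywords:** Stochastic optimization, Variance reduction, Saddle point problem, Linear convergence, Oracle complexity, Lower bounds.

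**Mathematics Subject Classifications (2010)**: 49M29, 65K10, 65Y20, 90C25.

## 1 Introduction

Our subject is the strongly convex case of the problem treated by Vũ and Papadimitriou [15].

**Problem 1.1** Let $\mathcal H,\mathcal G$ be separable real Hilbert spaces and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $f\in\Gamma_0(\mathcal H)$ and $g^\star\in\Gamma_0(\mathcal G)$ be strongly convex with constants $\theta_1,\theta_2>0$. Let
$$h=\frac1{n_p}\sum_{i=1}^{n_p}h_i,\qquad \ell^\star=\frac1{n_d}\sum_{j=1}^{n_d}\ell_j^\star ,$$
where $h_i$ and $\ell_j^\star$ are convex and have Lipschitz gradients, with constants $\mu_i>0$ and $\nu_j>0$. Find the saddle point $\mathsf x^\dagger=(x^\dagger,v^\dagger)$ of
$$K(x,v)=h(x)+f(x)+\langle Lx\mid v\rangle-g^\star(v)-\ell^\star(v).\tag{1.1}$$

The point $x^\dagger$ minimizes $h+(\ell\,\square\,g)\circ L+f$. The relevant condition numbers are
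$$\lambda_i=\frac{\mu_i}{n_p\theta_1}\ \text{(primal terms)},\qquad \lambda_j=\frac{\nu_j}{n_d\theta_2}\ \text{(dual terms)},\qquad M\ge\frac{\|L\|}{\sqrt{\theta_1\theta_2}},\quad M>0.$$
We call the problem *symmetric* if $n_p=n_d=n$ and all the $\lambda$'s equal $\kappa/n$. This is the case, with $\kappa=\mu/\theta$, when $\mu_i=\nu_j=\mu$ and $\theta_1=\theta_2=\theta$.

**Prior and related work**: Linear convergence of a loopless method for Problem 1.1 is proved in [15, Theorem 3.21]. For symmetric problems, [15, Corollary 4.1] states the complexity $O((n+\kappa)\log(1/\epsilon))$. If the dependence of the stepsize on $\|L\|$ is retained, the factor is $n+\kappa+M^2/\kappa$. Every iteration applies $L$ and $L^\star$. The strongest related results known to us are the following.

(i) For quadratic $f,g^\star$ and $n_p=n_d=n$, Jin, Sidford and Tian [7, Theorem 3] use $O(\Lambda\log\Lambda\,\log(\Lambda/\epsilon))$ calls, where $\Lambda=n+\sum_i\sqrt{\lambda_i}+\sqrt n\,M$. The oracles are counted together. The variance-reduced methods of [12] count them separately, at the price of products of condition numbers and further logarithms.

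(ii) For smooth problems with full gradients, Kovalev and Borodich [9] attain the optimal order for each oracle separately. In the symmetric case this means $O(n\sqrt\kappa\log(1/\epsilon))$ component gradients and $O(M\log(1/\epsilon))$ products with $L,L^\star$. Deterministic accelerated splitting with proximal terms is developed in [11].

(iii) For a single finite sum, Lan and Zhou [10] show that $(n+\sqrt{n\kappa})\log(1/\epsilon)$ is the optimal order under independent sampling. Better constants are obtained in [17]. For a single smooth function the exact rate is known [5, 14], also with a proximal term [13].

These results suggest that each oracle might be paid for as if the others were absent. We prove that this is true up to small explicit constants, and false for the sharp constants.

**Contribution**:

(i) Let $N_i>1$ and $N_0>1$ satisfy
$$\boxed{\ \max_i\frac{\lambda_i}{(N_i-1)(3N_i+1)}+\frac{M^2}{4N_0(N_0-1)}\le1,\ }\tag{1.2}$$
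where the maximum runs over all primal and dual components. Our algorithm divides its error bound by $\mathrm e$ using, on average, at most $N_i$ gradients of component $i$ and $N_0$ products with each of $L,L^\star$ (Theorem 3.7 and Corollary 4.1). This holds for all values of the data. For symmetric problems it gives $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients and $O((1+M)\log(1/\epsilon))$ products.

(ii) When the coupling is the rarely used oracle, (1.2) is sharp for loopless span methods, up to a factor that tends to $1$ as the number of components grows (Theorem 4.5 and Corollary 4.6). Thus the sum in (1.2) cannot be replaced by a maximum.

(iii) The trade-off is not an effect of calling the coupling at random times. For symmetric problems, other schedules save at most a factor of about $2$ in $N_0$ (Proposition 4.8).

**Structure**: Section 2 fixes the parameters and the class of methods. Section 3 contains the algorithm and its convergence proof. Section 4 gives the upper and lower complexity bounds, and Section 5 lists what remains open.

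## 2 Preliminaries

**Notations.** $\Gamma_0$ is the class of proper lower semicontinuous convex functions. Block $1$ is $\mathcal H$, block $2$ is $\mathcal G$, and $z=(z_1,z_2)$ denotes a point of $\mathcal H\oplus\mathcal G$. The primal and dual components are indexed by disjoint sets $I_1$ and $I_2$. We put $I=I_1\cup I_2$ and reserve the index $0$ for the coupling. Finally, $\kappa_b=\sum_{i\in I_b}\lambda_i$.

**Normalization.** We use the variables $\sqrt{\theta_1}\,x$ and $\sqrt{\theta_2}\,v$, so that $\theta_1=\theta_2=1$. Put $F_1=f$, $F_2=g^\star$ and $F(z)=F_1(z_1)+F_2(z_2)$. Let $\phi_i=h_i/n_p$ for $i\in I_1$ and $\phi_i=\ell_i^\star/n_d$ for $i\in I_2$. Then $\nabla\phi_i$ is $\lambda_i$-Lipschitz on its block. The operator $S(x,v)=(L^\star v,-Lx)$ is skew, with $\|S\|\le M$. The saddle point is the unique solution of the strongly monotone inclusion
$$0\in\partial F(\mathsf x^\dagger)+S\mathsf x^\dagger+\sum_{i\in I}\nabla\phi_i(\mathsf x^\dagger).\tag{2.1}$$

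**Definition 2.1** *Fix $s\in\,]0,1[$ and put $a=1-s$. For $i\in I$ and $b\in\{1,2\}$, define*
$$N_i=\frac{1+\sqrt{4+3\lambda_i/a}}3,\qquad N_0=\frac{1+\sqrt{1+M^2/s}}2,$$
$$\gamma=\frac1{2N_0},\quad \varrho=\gamma M^2,\quad \omega=\gamma\varrho,\quad \sigma=\frac s{M^2+\varrho^2},$$
$$\alpha_b=\sqrt{1+M^2/s+a\kappa_b},\qquad P_b=\frac{\alpha_b+1+\varrho}{2a}.$$

The parameter $s$ is the share of the strong convexity given to the coupling. Indeed,
$$\lambda_i=a(N_i-1)(3N_i+1),\qquad M^2=4sN_0(N_0-1),\tag{2.2}$$
so the two terms of (1.2) equal $1-s$ and $s$. Conversely, any budgets satisfying (1.2) dominate those of Definition 2.1 for $s=M^2/(4N_0(N_0-1))$. From (2.2) we get
$$\varrho=2s(N_0-1),\qquad \omega=s\Big(1-\frac1{N_0}\Big),\qquad \Big(1-\frac1{N_0}\Big)\sigma=\frac{\gamma^2}{1+\omega}.\tag{2.3}$$
Since $\varrho^2=s(M^2-2\varrho)$, we also have
$$a(1/\sigma+\kappa_b)=\alpha_b^2-(1+\varrho)^2.\tag{2.4}$$

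**Definition 2.2** *A span method keeps a subspace of $\mathcal H$ and a subspace of $\mathcal G$, both initially $\{0\}$, and takes its iterates $\mathsf x^k$ in their product. It may enlarge these subspaces without limit by applying proximity operators of multiples of $f$ and $g^\star$.*

*A call to oracle $i\in I$ adds the values of $\nabla\phi_i$ at any number of points of the current subspace. A call to oracle $0$ adds $Lx$ and $L^\star v$ for any number of points $x,v$ of the current subspaces.*

*The method is loopless with probabilities $(\pi_\iota)_{\iota\in I\cup\{0\}}$ if, after one initial simultaneous call to all oracles, iteration $k$ calls simultaneously the oracles in a random set $A_k$. The sets $A_k$ are independent, and $\mathbb P(\iota\in A_k)\le\pi_\iota$.*

This definition allows minibatches and full gradients computed at random times.

**Lemma 2.3** ([1, Theorem 18.15]) *If $\phi$ is convex and $\nabla\phi$ is $\lambda$-Lipschitz, then for all $y,y'$,*
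$$\phi(y')\ge\phi(y)+\langle\nabla\phi(y)\mid y'-y\rangle+\frac1{2\lambda}\|\nabla\phi(y')-\nabla\phi(y)\|^2 .$$

## 3 Algorithm and Convergence properties

### 3.1 Algorithm

The state consists of $z,w,y\in\mathcal H\oplus\mathcal G$ and, for each $i\in I_b$, two vectors $u_i,y_i$ of block $b$. The product $Sy$ is stored. We write
$$t_i=y_i-\frac1{\lambda_i}\nabla\phi_i(y_i),\qquad u_0=w+\varrho z,\qquad \bar u_b=u_{0,b}+\sum_{i\in I_b}u_i .$$
The vectors $u_i$ and $u_0$ estimate $\nabla\phi_i(x_b^\dagger)$ and $S\mathsf x^\dagger$, where $x_b^\dagger$ is block $b$ of $\mathsf x^\dagger$. A superscript $+$ marks an updated value. Variables that a step does not mention are unchanged.

**Algorithm 3.1** Let $0<r\le\big(N_0+P_1+P_2+\sum_{i\in I}N_i\big)^{-1}$ and $z^0\in\mathcal H\oplus\mathcal G$. Set $z=y=z^0$ and $w=Sz^0-\varrho z^0$. For $i\in I_b$, set $y_i=z_b^0$ and $u_i=\nabla\phi_i(z_b^0)$.

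At each iteration, independently of the past, perform at most one of the following steps.

▷ Gradient step $i\in I_b$, with probability $rN_i$. With $\delta=1/N_i$,
$$\begin{cases}
y_i^+=\delta z_b+(1-\delta)(t_i+u_i/\lambda_i),\qquad d=\nabla\phi_i(y_i^+)-u_i,\\[2pt]
z_b^+=z_b-\dfrac{\delta}{2a}\,d,\qquad u_i^+=u_i+\dfrac{1+\delta}2\,d .
\end{cases}\tag{3.1}$$

▷ Coupling step, with probability $rN_0$:
$$\begin{cases}
y^+=(1+\omega)z+\gamma(w-Sy),\qquad w^+=Sy^+-\varrho y,\\[2pt]
z^+=z-\dfrac\gamma{1+\omega}(w^+-w).
\end{cases}\tag{3.2}$$

▷ Proximal step $b\in\{1,2\}$, with probability $rP_b$:
$$\begin{cases}
z_b^+=\operatorname{prox}_{F_b/(\alpha_b-1)}\Big(z_b-\dfrac{\bar u_b}{\alpha_b-1}\Big),\qquad d=z_b-z_b^+,\\[6pt]
w_b^+=w_b-\dfrac d{2\sigma P_b},\qquad u_i^+=u_i-\dfrac{\lambda_i}{2P_b}\,d\quad(i\in I_b).
\end{cases}\tag{3.3}$$

**Remark 3.2**

(i) Each step uses one component gradient, or one product with each of $L,L^\star$, or one proximity operator. If $u_i/\lambda_i$ is stored as a private vector plus an offset common to its block, each step costs $O(1)$ vector operations. Unlike the method of [15], the algorithm stores two vectors per component.

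(ii) Gradient tables go back to SAGA [4], and separate extrapolation points for the components appear in [10]. The potentials $\psi_i$ below come from the analysis of triple momentum [3, 14]; they were adapted to finite sums in [17]. Moving the state along the normal of a separating half-space is the principle of projective splitting [8]. Random skipping of operators is used in [2]. We obtained (3.2) by applying a resolvent to a unitary dilation [6] of $S/M$, but the proof does not use this.

### 3.2 Convergence properties

A tilde denotes the deviation from the value at the solution:
$$\tilde z=z-\mathsf x^\dagger,\quad \tilde y=y-\mathsf x^\dagger,\quad \tilde u_0=u_0-S\mathsf x^\dagger,\quad \tilde w=\tilde u_0-\varrho\tilde z,$$
$$\tilde u_i=u_i-\nabla\phi_i(x_b^\dagger),\qquad \tilde t_i=t_i-x_b^\dagger+\nabla\phi_i(x_b^\dagger)/\lambda_i .$$
The bilinear form $B(p,q)=M^2\langle p\mid q\rangle-\langle Sp\mid Sq\rangle$ is positive semidefinite. We write $B(p)=B(p,p)$.

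**Definition 3.3** *The Lyapunov function is $V=Q+\psi_0+\sum_{i\in I}\psi_i$, where*
$$Q=a\|\tilde z\|^2+\sigma\|\tilde w\|^2+\sum_{i\in I}\frac{\|\tilde u_i\|^2}{\lambda_i},\qquad \psi_0=\sigma B(\tilde y),$$
$$\psi_i=\phi_i(y_i)-\phi_i(x_b^\dagger)-\langle\nabla\phi_i(x_b^\dagger)\mid y_i-x_b^\dagger\rangle-\frac{\|\nabla\phi_i(y_i)-\nabla\phi_i(x_b^\dagger)\|^2}{2\lambda_i}.$$
*We also define*
$$\Gamma_i=\langle\tilde u_i\mid\tilde z_b-\tilde u_i/\lambda_i\rangle,\qquad H_b=\Big\langle\tilde z_b\ \Big|\ \tilde z_b+\tilde u_{0,b}+\sum_{i\in I_b}\tilde u_i\Big\rangle,$$
$$\Gamma_0=(1+2\sigma\varrho)\langle\tilde z\mid\tilde u_0\rangle+\sigma\big(M^2\|\tilde z\|^2-\|\tilde u_0\|^2\big).$$

Here and below, $\Gamma_0$ without an argument denotes this scalar. By Lemma 2.3, $\psi_i\ge0$, so $V\ge Q\ge a\|\tilde z\|^2$. Since $a+\sigma(M^2+\varrho^2)=1$,
$$a\|\tilde z\|^2+\sigma\|\tilde w\|^2=\|\tilde z\|^2+\langle\tilde z\mid\tilde u_0\rangle-\Gamma_0.\tag{3.4}$$
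Hence
$$Q=H_1+H_2-\Gamma_0-\sum_{i\in I}\Gamma_i.\tag{3.5}$$
The next three lemmas show that each kind of step accounts for its own term in (3.5).

**Lemma 3.4** *Gradient step $i$ satisfies $V^+\le V+(\Gamma_i-\psi_i)/N_i$.*

*Proof.* Put $G=\nabla\phi_i(y_i^+)-\nabla\phi_i(x_b^\dagger)=\tilde u_i+d$ and $G'=\nabla\phi_i(y_i)-\nabla\phi_i(x_b^\dagger)$. Lemma 2.3, applied at $y_i^+$ and $y_i$, gives
$$\psi_i^+-\psi_i\le\langle G\mid y_i^+-y_i\rangle-\frac{\|G-G'\|^2+\|G\|^2-\|G'\|^2}{2\lambda_i}=\langle G\mid\tilde t_i^+-\tilde t_i\rangle .$$
The same computation with $x_b^\dagger$ in place of $y_i$ gives
$$\psi_i^+\le\langle G\mid\tilde t_i^+\rangle.\tag{3.6}$$
By (3.1), $\tilde t_i^+-(1-\delta)\tilde t_i=\delta(\tilde z_b-\tilde u_i/\lambda_i)-d/\lambda_i$. Combining the two inequalities with weights $1-\delta$ and $\delta$, we obtain
$$\psi_i^+-(1-\delta)\psi_i\le\delta\Gamma_i+\Big\langle d\ \Big|\ \delta\tilde z_b-\frac{1+\delta}{\lambda_i}\tilde u_i\Big\rangle-\frac{\|d\|^2}{\lambda_i}.$$
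On the other hand,
$$Q^+-Q=-\Big\langle d\ \Big|\ \delta\tilde z_b-\frac{1+\delta}{\lambda_i}\tilde u_i\Big\rangle+\Big(\frac{\lambda_i\delta^2}a+(1+\delta)^2\Big)\frac{\|d\|^2}{4\lambda_i}.$$
The last bracket equals $4$ by (2.2). Adding the two relations proves the claim. □

**Lemma 3.5** *The coupling step satisfies $V^+\le V+(\Gamma_0-\psi_0)/N_0$.*

*Proof.* By (3.4) and (2.3), every state satisfies
$$a\|\tilde z\|^2+\sigma\|\tilde w\|^2+\frac{\Gamma_0}{N_0}=\frac{\|\tilde z+\gamma\tilde u_0\|^2}{1+\omega}.$$
The step (3.2) preserves $z+\gamma u_0=(1+\omega)z+\gamma w$. Therefore
$$Q^+=Q+(\Gamma_0-\Gamma_0^+)/N_0.\tag{3.7}$$

To compute $\Gamma_0^+$, put
$$p=\frac{\tilde y^++\omega\tilde y}{1+\omega},\qquad d=\frac{\gamma(\tilde y^+-\tilde y)}{1+\omega},$$
so that $\tilde y^+=p+\varrho d$ and $\tilde y=p-d/\gamma$. The formulas (3.2) also hold for the deviations, and they give
$$\tilde z^+=p-Sd,\qquad \tilde u_0^+=Sp+M^2d.$$
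Because $S$ is skew,
$$\langle\tilde z^+\mid\tilde u_0^+\rangle=B(p,d),\qquad M^2\|\tilde z^+\|^2-\|\tilde u_0^+\|^2=B(p)-M^2B(d).$$
Using $\sigma(M^2+\varrho^2)=s$, we deduce
$$\Gamma_0^+=B(p,d)+\sigma B(\tilde y^+)-sB(d).$$

Next, $\tilde y^+-\tilde y=(1+\omega)d/\gamma$ and $\tilde y^++\tilde y=2p-(1/\gamma-\varrho)d$. Hence
$$B(p,d)=\frac\gamma{2(1+\omega)}\big(B(\tilde y^+)-B(\tilde y)\big)+\frac{1/\gamma-\varrho}2B(d).$$
By (2.3), the two coefficients are $(N_0-1)\sigma$ and $aN_0+s$. Thus
$$\Gamma_0^+=N_0\psi_0^+-(N_0-1)\psi_0+aN_0B(d).$$
Substituting into (3.7) and using $B(d)\ge0$ completes the proof. □

**Lemma 3.6** *Proximal step $b$ satisfies $V^+\le V-H_b/P_b$.*

*Proof.* Put $q=\tilde u_{0,b}+\sum_{i\in I_b}\tilde u_i$. We have $(\alpha_b-1)d-\bar u_b\in\partial F_b(z_b^+)$. By (2.1), $q-\bar u_b\in\partial F_b(x_b^\dagger)$. Strong monotonicity yields
$$\langle(\alpha_b-1)d-q\mid\tilde z_b-d\rangle\ge\|\tilde z_b-d\|^2.$$
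Since $\alpha_b+1+\varrho=2aP_b$, this rearranges to
$$\Big\langle d\ \Big|\ 2aP_b\tilde z_b+\tilde w_b+\sum_{i\in I_b}\tilde u_i\Big\rangle\ge H_b+\alpha_b\|d\|^2.\tag{3.8}$$
By (3.3), $Q^+-Q$ equals $-1/P_b$ times the left-hand side of (3.8), plus
$$\Big(a+\frac{1/\sigma+\kappa_b}{4P_b^2}\Big)\|d\|^2=\Big(a+\frac{\alpha_b-1-\varrho}{2P_b}\Big)\|d\|^2=\frac{\alpha_b}{P_b}\|d\|^2.$$
Here we used (2.4). The potentials $\psi_0,\psi_i$ do not change, so the claim follows. □

Let $z^k,\bar u^k,V^k$ be the values after $k$ iterations. Write
$$\operatorname{Gap}(x,v)=\sup_{x',v'}\big(K(x,v')-K(x',v)\big).$$

**Theorem 3.7** *Put $R^2=\sum_b(1+\kappa_b)\|z_b^0-x_b^\dagger\|^2$. Algorithm 3.1 has the following properties.*

(i) *For every $k$,*
$$\mathsf E\|z^k-\mathsf x^\dagger\|^2\le\frac{R^2}{1-s}\,(1-r)^k.$$

(ii) *Almost surely, $\sup_k(1-r)^{-k}\|z^k-\mathsf x^\dagger\|^2<+\infty$.*

(iii) *The points $\hat z^k=\operatorname{prox}_F(z^k-\bar u^k)$ satisfy*
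$$\mathsf E\operatorname{Gap}(\hat z^k)\le\max_b\frac{\alpha_b^2}{2a}\cdot\big(1+M+\max_b\kappa_b\big)^2R^2(1-r)^k .$$

*Proof.* Average Lemmas 3.4–3.6 with the probabilities of the steps. By (3.5),
$$\mathsf E_k[V^{k+1}]\le V^k+r\Big(\sum_{\iota\in I\cup\{0\}}(\Gamma_\iota-\psi_\iota)-H_1-H_2\Big)=(1-r)V^k .$$
At the initial state, $\tilde u_0=S\tilde z$ and $\tilde y=\tilde z$, so $\psi_0=\Gamma_0$. The inequality (3.6), written at the point $z_b^0$, gives $\psi_i\le\Gamma_i$. Hence $V^0\le H_1+H_2\le R^2$, which proves (i).

The sequence $(1-r)^{-k}V^k$ is a nonnegative supermartingale. It is therefore bounded almost surely, which proves (ii).

For (iii), let $\zeta$ be the deviation of $z-\bar u$ from its value at the solution. In block $b$,
$$\zeta_b=(1-\varrho)\tilde z_b-\tilde w_b-\sum_{i\in I_b}\tilde u_i.$$
The Cauchy–Schwarz inequality and (2.4) give $\|\zeta\|^2\le\max_b\alpha_b^2\,Q/a$. The vector
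$$\rho=(z-\bar u-\hat z)+S\hat z+\sum_{i\in I}\nabla\phi_i(\hat z)$$
belongs to the operator of (2.1) evaluated at $\hat z$, and it vanishes at the solution state. Since $\operatorname{prox}_F$ and $\mathrm{Id}-\operatorname{prox}_F$ are nonexpansive, $\|\rho\|\le(1+M+\max_b\kappa_b)\|\zeta\|$. Finally, $K$ is $1$-strongly convex-concave, so $\operatorname{Gap}(\hat z)\le\|\rho\|^2/2$. □

**Remark 3.8** The duality gap dominates both the smoothed gap and the Lagrangian difference considered in [15]. Thus (iii) bounds these quantities too.

## 4 Complexity

### 4.1 Upper bound

**Corollary 4.1** *Suppose that $T=\log\big(R^2/((1-s)\epsilon)\big)>0$. Then $\mathsf E\|z^k-\mathsf x^\dagger\|^2\le\epsilon$ for $k=\lceil T/r\rceil$. Including the initialization, the expected numbers of evaluations are at most the following.*

| Oracle | Evaluations | Bound on the coefficient |
|---|---|---|
| $\nabla\phi_i$ | $N_iT+2$ | $N_i\le1+\sqrt{\lambda_i/(3(1-s))}$ |
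| each of $L$, $L^\star$ | $N_0T+2$ | $N_0\le1+M/(2\sqrt s)$ |
| proximity operator of $F_b$ | $P_bT+1$ | $P_b\le\sqrt{1+\kappa_b+M^2/s}\,/(1-s)$ |

*Proof.* Use Theorem 3.7(i) and $(1-r)^k\le\mathrm e^{-rk}$. A step of probability $rN$ is performed $krN\le NT+1$ times on average. The last column follows from Definition 2.1 and from $1+\varrho\le\alpha_b$, which is a consequence of (2.4). □

**Remark 4.2** For a symmetric problem and $s=1/2$, the coefficient of $T$ is at most $n+\sqrt{2n\kappa/3}$ for each sum and $1+M/\sqrt2$ for the coupling. These are the optimal orders by the lower bounds of [10] and [9, Theorem 2].

Compared with [15], the gradient count loses the term $M^2/\kappa$, and $\kappa$ is replaced by $\sqrt{n\kappa}$. Compared with [7], the factor $\log\Lambda$ disappears, the gradient count no longer contains $\sqrt n\,M$, and $f,g^\star$ may be nonsmooth. Compared with [9], the term $n\sqrt\kappa$ becomes $\sqrt{n\kappa}$ while the number of products keeps its order.

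### 4.2 Lower bound

Throughout this subsection we assume that
$$s(2N_0-1)\le(1-s)N_i\qquad(i\in I),\tag{4.1}$$
$$\eta:=\max_{b\in\{1,2\}}\frac{\max\{2N_0^2,\ \max_{i\in I_b}\lambda_i\}}{\kappa_b}\le\frac12 .\tag{4.2}$$
Condition (4.1) says that the coupling is used rarely enough in comparison with the components. The number $\eta$ is small when each sum has many comparable terms.

The hard instance is built on a tree. Along each ray of the tree we use a function of the kind introduced by Drori and Taylor [5]. Making progress depend on alternating between components is an idea of Woodworth and Srebro [16]. What produces the trade-off is that a single coordinate feeds both a component and the coupling.

**The tree.** Each node has a block and a type. The root $o$ has block $1$ and type $0$.

- A node $e$ of block $b$ has, for every $i\in I_b$, a child $e^i$ of block $b$ and type $i$.
- A node $e$ of nonzero type also has a child $e^0$ of type $0$ in the other block.

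The nodes of blocks $1$ and $2$ are taken as orthonormal bases of $\mathcal H$ and $\mathcal G$. Put
$$\tau_i=2aN_i,\qquad\vartheta_i=a(N_i+1),\qquad c_i=\tau_i\Big(1+\frac{\vartheta_i}{\lambda_i}\Big),\qquad c_0=\frac{N_0(2N_0-1)}{N_0-1}.$$
For a node $e$ of block $b$, let
$$\beta_e=\frac{2N_0-1}{\kappa_b}\ \text{ if $e$ has type }0,\qquad \beta_e=\frac{aN_i-s(2N_0-1)}{\kappa_b-\lambda_i}\ \text{ if $e$ has type }i.$$
These numbers lie in $[0,1[$. They are nonnegative by (4.1). By (4.2), $\kappa_b\ge4$ and $\lambda_i\le\kappa_b/2$. Hence the first is at most $1/2$, and the second is at most $2(1+\sqrt{\kappa_b/6})/\kappa_b<1$.

We attach to each node a coordinate $\xi_e\ge0$ and a weight $\Phi_e=c_\iota\xi_e^2$, where $\iota$ is the type of $e$. They are defined by $\xi_o=1$ and
$$\begin{cases}
\Phi_{e^i}=\beta_e(1-\beta_e)\lambda_i\,\xi_e^2&\text{if $e$ is not of type }i,\\[2pt]
\Phi_{e^i}=(\tau_i-\vartheta_i)\big(1-(\tau_i-\vartheta_i)/\lambda_i\big)\xi_e^2&\text{if $e$ is of type }i,\\[2pt]
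\Phi_{e^0}=s(2N_0-1)\,\xi_e^2 .
\end{cases}\tag{4.3}$$
By (2.3), the last line means that $\xi_{e^0}=\gamma M\xi_e$.

**Lemma 4.3** *If $e$ has type $\iota$, the total weight of its children lies between*
$$\Big(1-\frac{1+\eta}{N_\iota}\Big)\Phi_e\quad\text{and}\quad\Big(1-\frac1{N_\iota}\Big)\Phi_e.$$
*Consequently, $\xi=\sum_e\xi_e\,e$ belongs to $\mathcal H\oplus\mathcal G$.*

*Proof.* For type $0$, the total is
$$(1-\beta_e)(2N_0-1)\xi_e^2=(1-\beta_e)(1-1/N_0)\Phi_e,$$
and $\beta_e(N_0-1)\le\eta$.

For type $i\in I_b$, write $N=N_i$. By (2.2), $c_i=2a^2N^2(3N-1)/\lambda_i$. The total, divided by $\xi_e^2$, is
$$\frac{3aN(N-1)}{3N+1}+aN-\beta_e^2(\kappa_b-\lambda_i)=\Big(1-\frac1N\Big)c_i-\beta_e^2(\kappa_b-\lambda_i).$$
Since $c_i/N\ge4a^2N^2/\lambda_i$, we have
$$\beta_e^2(\kappa_b-\lambda_i)\le\frac{a^2N^2}{\kappa_b-\lambda_i}\le\frac{\lambda_i}{4(\kappa_b-\lambda_i)}\cdot\frac{c_i}N\le\eta\,\frac{c_i}N .$$

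The upper bound shows that the total weight of a generation decreases geometrically. Hence $\sum_e\xi_e^2<+\infty$. □

**The instance.** Let
$$f=\tfrac12\|\cdot\|^2-2N_0\langle\cdot\mid o\rangle,\qquad g^\star=\tfrac12\|\cdot\|^2.$$
Define $So=0$ and, for every node $e$ of nonzero type,
$$Se=-Me^0,\qquad Se^0=Me.$$
The operator $S$ is skew, has norm $M$ and exchanges the blocks. It therefore has the form $(x,v)\mapsto(L^\star v,-Lx)$ with $\|L\|=M$.

Fix $i\in I_b$. The nodes of block $b$ are partitioned into *$i$-rays* $e_0,e_1,e_2,\dots$, where $e_0$ is not of type $i$ and $e_{l+1}=e_l^i$. On one such ray, write $\xi_l=\xi_{e_l}$ and define $q_0=0$ and
$$q_m=\beta_{e_0}\lambda_i\xi_0e_0-\vartheta_i\sum_{l=1}^{m-1}\xi_le_l-\tau_i\xi_me_m\qquad(m\ge1).$$
Let $q_\infty=\lim q_m$, and let
$$t=\sum_l\xi_le_l-\frac{q_\infty}{\lambda_i}.$$
Let $t_i^\dagger$ be the vector whose restriction to each $i$-ray is the corresponding $t$. Let $C_i$ be the set of vectors whose restriction to each $i$-ray lies in the corresponding $\overline{\operatorname{conv}}\{q_m\mid m\ge0\}$. This set is closed, convex and bounded. Define
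$$\phi_i(x)=\max_{q\in C_i}\Big(\langle q\mid x-t_i^\dagger\rangle-\frac{\|q\|^2}{2\lambda_i}\Big).$$
Then $\phi_i$ is convex, and
$$\nabla\phi_i(x)=\operatorname{proj}_{C_i}\big(\lambda_i(x-t_i^\dagger)\big).$$
This gradient is $\lambda_i$-Lipschitz, and the projection acts separately on each ray.

**Lemma 4.4** *The saddle point of this instance is $\xi$. Moreover, let $W$ be a finite set of nodes that contains the root and the parent of each of its other members. If $x\in\operatorname{span}W$, then:*

(i) *$\nabla\phi_i(x)$ lies in the span of $W$ and of the type-$i$ children of its members;*

(ii) *$Sx$ lies in the span of $W$ and of the type-$0$ children of its members.*

*Proof.* On each $i$-ray, $\lambda_i(\xi-t_i^\dagger)=q_\infty$, so $\nabla\phi_i(\xi)=q_\infty$ there. Consider the coordinate of (2.1) along a node $e$ of block $b$. It equals
$$\xi_e(1+\beta_e\kappa_b-2N_0)\quad\text{for type }0,\qquad \xi_e\big(1+\varrho+\beta_e(\kappa_b-\lambda_i)-\vartheta_i\big)\quad\text{for type }i.$$
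At the root, the term $-2N_0$ comes from $f$. At the other nodes of type $0$, it comes from $S$. Both expressions vanish, the second because $s+\varrho=s(2N_0-1)$. Thus $\xi$ is the saddle point.

Statement (ii) is immediate. For (i), fix an $i$-ray. It meets $W$ in $e_0,\dots,e_{m-1}$ for some $m\ge0$. Restrict $x$ to this ray, and let $p$ be the projection of $\lambda_i(x-t)$ onto $\operatorname{conv}\{q_0,\dots,q_m\}$. It suffices to show that $p$ is also the projection onto the whole hull. With $x'=x-p/\lambda_i$, this means that
$$\langle x'-t\mid q_l-p\rangle\le0\quad\text{for all }l.\tag{4.4}$$
For $l\le m$, this holds by the definition of $p$.

For $l\ge1$, we have $q_{l+1}-q_l=(\tau_i-\vartheta_i)\xi_le_l-\tau_i\xi_{l+1}e_{l+1}$. By (4.3),
$$\langle t\mid q_1\rangle=0,\qquad \langle t\mid q_{l+1}-q_l\rangle=(\tau_i-\vartheta_i)\frac{\tau_i}{\lambda_i}\xi_l^2\quad(l\ge1).$$
The coordinates of $x'$ beyond $e_m$ vanish. Its coordinate along $e_m$ is zero if $m=0$, and is at most $\tau_i\xi_m/\lambda_i$ if $m\ge1$. Since $\tau_i>\vartheta_i$, it follows that
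$$\langle x'-t\mid q_{l+1}-q_l\rangle\le0\quad\text{for every }l\ge m.$$
Summing these inequalities extends (4.4) from $l=m$ to all $l>m$. □

**Theorem 4.5** *Assume (4.1) and (4.2). There is an instance of Problem 1.1 with constants $(\lambda_i)_{i\in I}$ and $M$, and there is $c>0$, such that the following holds. If $0<(1+\eta)r<1$, then every loopless span method with probabilities $\pi_\iota\le rN_\iota$, $\iota\in I\cup\{0\}$, satisfies*
$$\mathsf E\|\mathsf x^k-\mathsf x^\dagger\|^2\ge c\,\big(1-(1+\eta)r\big)^k\qquad(k\in\mathbb N).\tag{4.5}$$

*Proof.* Use the instance above. Let $W_0$ consist of the root and its children. The *frontier* of a set of nodes consists of the nodes outside it whose parent is in it. Obtain $W_{k+1}$ from $W_k$ by adding the frontier nodes whose type belongs to $A_k$.

The proximity operators preserve $\operatorname{span}W_k$. By Lemma 4.4 and induction, $\mathsf x^k\in\operatorname{span}W_k$. Let $\mathcal P_k$ be the total weight of the frontier of $W_k$. Then $\mathcal P_0>0$ and
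$$\|\mathsf x^k-\xi\|^2\ge\mathcal P_k/\max_\iota c_\iota .$$

A frontier node of type $\iota$ is replaced by its children with conditional probability at most $rN_\iota$. By Lemma 4.3, the replacement loses at most the fraction $(1+\eta)/N_\iota$ of its weight. Hence
$$\mathsf E[\mathcal P_{k+1}\mid W_k]\ge\big(1-(1+\eta)r\big)\mathcal P_k,$$
which proves (4.5). □

Started at $0$, Algorithm 3.1 is a loopless span method with probabilities $rN_\iota$, and its rate is $(1-r)^k$. We therefore obtain the following optimality statement.

**Corollary 4.6** *Assume (4.1) and (4.2). Suppose that a loopless span method with probabilities $(\pi_\iota)$ has mean square error $O((1-r')^k)$ on every instance, where $0<r'<1$. Then, for at least one $\iota\in I\cup\{0\}$,*
$$\frac{\pi_\iota}{r'}\ge\frac{N_\iota}{1+\eta},$$
*whereas Algorithm 3.1 attains $\pi_\iota/r=N_\iota$ for all $\iota$.*

*For a symmetric problem, the assumptions hold with $\eta\le1/(ns^2)$ whenever*
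$$3s(s+M^2)\le(1-s)\frac\kappa n\qquad\text{and}\qquad ns^2\ge2.\tag{4.6}$$

*Proof.* Put $r=\max_\iota\pi_\iota/N_\iota$. Then $r'\le(1+\eta)r$. This is trivial if $(1+\eta)r\ge1$, and it follows from Theorem 4.5 otherwise.

For the last claim, $s(2N_0-1)=\sqrt{s(s+M^2)}$ and $aN_i\ge\sqrt{a\kappa/(3n)}$, so (4.6) implies (4.1). Moreover,
$$2N_0^2\le2(1+M^2/s)\le\frac{\kappa}{ns^2},$$
which gives the bound on $\eta$. □

**Remark 4.7** Consider symmetric problems with $n\to\infty$ and $1\ll M\ll\sqrt{\kappa/n}$. Then (4.6) eventually holds for each fixed $s$. Let $N_h$ be the number of gradients of each sum, and $N_L$ the number of coupling calls, per unit of $\log(1/\epsilon)$. The optimal pairs are asymptotically those on the curve
$$\frac{n\kappa}{3N_h^2}+\frac{M^2}{4N_L^2}=1 .$$
Each of the values $N_h=\sqrt{n\kappa/3}$ and $N_L=M/2$ can be approached, but only as the other count grows without bound relative to its own limit.

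We finally allow the coupling to be called on an arbitrary schedule.

**Proposition 4.8** *Consider a symmetric problem satisfying (4.1) and (4.2), with $N_0>2$, and let $0<(1+\eta)r<1$. Suppose that the sets $A_k\subset I$ are independent, with $\mathbb P(i\in A_k)=rN_i$. Suppose that oracle $0$ is called $m$ times between iterations, at arbitrary moments chosen independently of these sets. Then the bound (4.5), with a possibly smaller $c>0$, holds for every $k$ such that*
$$k\ge(m+1)\Big(2+\frac2{r(N_0-2)}\Big).$$

*Proof.* Condition on the moments of the calls, and add one further call at the end. This can only enlarge the final set $W$. Put
$$\chi=1-(1+\eta)r,\qquad \chi_0=1-\frac{1+\eta}{N_0}>0.$$

Call a frontier node *active* if its type is nonzero. By symmetry and Lemma 4.3, one iteration has the following effect in expectation. It multiplies the active weight by a factor of at least $\chi$. It then moves a fixed fraction $1-p\in\,]0,1[$ of this weight to frontier nodes of type $0$. A coupling call makes at least the fraction $\chi_0$ of the type-$0$ weight active.

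Thus $\Delta$ iterations followed by a coupling call multiply the expected active weight by at least
$$E(\Delta)=(p\chi)^\Delta+\chi_0(1-p)\sum_{j=0}^{\Delta-1}p^j\chi^{j+1}=\upsilon+(1-\upsilon)(p\chi)^\Delta,$$
where $\upsilon=\chi_0(1-p)\chi/(1-p\chi)\in[0,1]$. The last expression is log-convex on $[0,+\infty[$, and $E(0)=1$.

Let $D$ be the least integer with $\chi^{(D-1)/2}\le\chi_0$. Then
$$D\le2+\frac{2\log\chi_0}{\log\chi}\le2+\frac2{r(N_0-2)},$$
and
$$\frac{E(D)}{\chi^D}=p^D+\sum_{j=0}^{D-1}(1-p)p^j\,\chi_0\,\chi^{-(D-1-j)} .$$
The weights $(1-p)p^j$ decrease in $j$ and sum to $1-p^D$. The corresponding weighted mean of $D-1-j$ is therefore at least $(D-1)/2$. Jensen's inequality gives $E(D)\ge\chi^D$.

The $m+1$ gaps between calls have total length $k\ge(m+1)D$. By log-convexity, the product of their factors is at least
$$E\Big(\frac k{m+1}\Big)^{m+1}\ge E(D)^{k/D}\ge\chi^k.$$
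The initial active weight is positive, so we conclude as in Theorem 4.5. □

Algorithm 3.1 makes $krN_0$ coupling calls on average. For large $N_0$, Proposition 4.8 shows that about half as many calls, however they are scheduled, cannot improve its exponent by more than the factor $1+\eta$.

## 5 Conclusion

For Problem 1.1, every choice of budgets satisfying (1.2) is attained by a loopless full-splitting algorithm. The algorithm converges linearly in mean square, almost surely, and in the expected duality gap. Under (4.1) and (4.2), these budgets are optimal up to the factor $1+\eta$, so the gradients and the coupling compete for the available strong convexity.

The lower bound is proved for span methods whose components are sampled independently across iterations. We do not determine the sharp constants when (4.1) or (4.2) fails, for other sampling orders, or for the proximal steps. The merely convex case of [15] is not treated here.
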